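\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Env}{\mathrm{Env}}
\newcommand{\wto}{\rightharpoonup}

\title{Firmly Envy-Free Random Allocations:\\ Exact Efficiency with Bounded Envy in Stationary Streams of Finite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study problems in which a state is drawn from an arbitrary probability space, each state offers a finite, permutation-invariant set of allocations, and finitely many agents have integrable expected utilities. Complementarities and bads are allowed. I show that some fully Pareto efficient random allocation is envy-free in a strong sense. For any two agents, either the first strictly prefers her own lottery, or she does not envy the second in any realization, or the two are twins: their shares are interchangeable and they value them alike up to scale.

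This property carries fairness over from lotteries to outcomes. Suppose that utilities lie in $[0,1]$ and add up across periods, and that states follow a stationary ergodic process with a known law. Then there is an online rule under which, almost surely, every history is Pareto efficient in hindsight, envy between twins never exceeds $2$, and all other envy ends after finitely many periods. Guarantees of this kind were known for streams of single goods, under restrictions on their distribution.

I also show that an infinitely repeated finite, permutation-invariant problem has a deterministic schedule that is exactly envy-free and Pareto efficient, provided that discount rates are pairwise distinct and periods are short enough.
\end{abstract}

\section{Introduction}

Since Foley \cite{Foley} and Varian \cite{Varian}, the basic question of fair allocation has been whether efficiency is compatible with the absence of envy. With indivisible goods the usual answer is to randomize. Hylland and Zeckhauser \cite{HZ} do so for unit demand, and Cole and Tao \cite{ColeTao} for any finite set of allocations that is closed under swaps. Vakarova \cite{Vakarova} obtains a weakly Pareto efficient, envy-free lottery on every compact metric, permutation-invariant space. She applies this result to airport slots allocated over time and to delivery orders allocated to drivers.

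In both applications, the parties end up comparing what they have actually received. A driver who has had worse routes than a colleague for a year gains little from learning that the lottery was fair. One might expect the law of large numbers to settle the matter, but it does not. If an agent is indifferent between her lottery and another agent's, her realized envy is a random walk without drift. It typically grows like $\sqrt T$ over $T$ periods and keeps coming back. Such indifferences already arise in a competitive equilibrium from equal incomes with two agents and two goods.

This paper shows that a well-chosen efficient lottery avoids the problem. The primitive is a probability space of states. Each state comes with a finite, permutation-invariant menu of allocations, and agents have integrable expected utilities over their own bundles. Within a state there is no restriction on the signs of utilities, on complementarities, or on constraints that treat agents symmetrically. I obtain three results.

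The first is an existence theorem (Theorem \ref{thm:main}). Some Pareto efficient random allocation is \emph{firmly envy-free}. This means that for every ordered pair of agents $(i,j)$, either $i$ strictly prefers her lottery to that of $j$, or $i$ weakly prefers her bundle to that of $j$ with probability one, or $i$ and $j$ are \emph{twins}. Swapping two twins leaves the whole random allocation unchanged, and twins agree, up to scale, on the utility differences between their bundles. Efficiency holds in the full sense, also with infinitely many states. None of the three alternatives can be dropped.

The second result concerns outcomes (Theorem \ref{thm:stream}). Let utilities lie in $[0,1]$ and add up across periods, and let the states follow a stationary ergodic process whose law the planner knows. Without seeing the future, the planner can then keep every history Pareto efficient in hindsight, keep envy between twins at most $2$, and eliminate all other envy in finite time, all with probability one. If agents almost never agree exactly on utility differences, the realized allocation is eventually exactly envy-free (Corollary \ref{cor:disagree}). Zeng and Psomas \cite{ZP} proved a result of this kind for one good per period, drawn independently from finitely many types. Their proof uses the prices of a Fisher market, and supporting item prices need not exist here.

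The third result removes randomness altogether (Theorem \ref{thm:discount}). If a fixed menu is repeated forever, discount rates are pairwise distinct and periods are short enough, then some deterministic schedule is exactly envy-free and Pareto efficient, even against lotteries.

Like \cite{Vakarova}, the existence proof searches over Pareto weights, but it aims at a different target. Call the amount by which an agent prefers her own lottery to another agent's her \emph{margin} over that agent. I choose the weights so that, except between agents of very different weights, each margin is the largest one on some cycle of agents. A zero margin then yields a cycle along which lotteries can be passed at no loss. Among the allocations with given utilities I always select the one of least norm. It is unique, so passing lotteries along the cycle leaves it unchanged, and the agents on the cycle are twins. The main technical step shows that this selection is continuous and that full efficiency is preserved in the limit.

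Section 2 discusses earlier work. Section 3 gives the model, and Section 4 proves the existence theorem. Section 5 contains the applications and Section 6 concludes. Two technical proofs are in the Appendix.

\section{Literature review}

Varian \cite{Varian} observed that an efficient allocation has no cycle of envy. Together with a fixed point argument on Pareto weights, this observation underlies the existence theorems of Cole and Tao \cite{ColeTao}, Echenique, Miralles and Zhang \cite{EMZ}, and Vakarova \cite{Vakarova}. Echenique, Erlanson and Vakarova \cite{EEV} add Lindahl prices and approximate incentive compatibility in combinatorial assignment. Becker, Brandt and Rammohan \cite{BBR} treat random assignment without expected utility, and point out that a limit of efficient assignments is then only guaranteed to be weakly efficient. These results allow the no-envy constraints to bind, so they do not keep realized envy bounded.

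The closest paper is Zeng and Psomas \cite{ZP}; see also the journal version \cite{BKPPZ}. For finitely many divisible goods and additive utilities, they construct an efficient allocation that is strictly envy-free except within cliques of agents who have identical shares and proportional values for them. They do so by adjusting the allocation and the budgets of a market equilibrium. Sampling from this allocation gives an efficient online rule under which each pair of agents is envy-free up to one good or envy-free with high probability. The notion of twins, and the plan of passing from strict inequalities to realized fairness, come from their work. I establish the structure for arbitrary finite permutation-invariant menus, utilities of any sign and arbitrary distributions, and I allow dependence over time. Their bound of one good between twins is recovered in their setting (Remark \ref{rem:onegood}). Their algorithm runs in polynomial time, whereas my result is one of existence.

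Dickerson et al.\ \cite{Dickerson} and Bai and G\"olz \cite{BaiGolz} show that efficient, exactly envy-free allocations of many random goods are likely to exist under additive utilities. The former assume a symmetry between agents. The latter assume independent values with densities bounded above and below on intervals, and find weights by Sperner's lemma. Both give explicit bounds on the number of goods, which I do not. Manurangsi \cite{Manurangsi} studies envy-freeness for random non-additive valuations in a different, one-shot model. In cake cutting, efficient and envy-free partitions are due to Weller \cite{Weller}, and strict envy-freeness is studied by Barbanel \cite{Barbanel}.

Several tools are borrowed. Breaking ties with a strictly convex, permutation-invariant function is taken from \cite{Vakarova}. Cole and Tao \cite{ColeTao} noted that an agent does not envy another whose weight is much smaller. The condition I impose on margins is the max-balancing condition of Schneider and Schneider \cite{Schneider}. The continuity lemma is a version, for finite menus, of Samet's theorems that vector measures are open maps and admit continuous selections \cite{Samet84,Samet87}. Lexicographic weights go back to Hausner and Wendel \cite{HW}.

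The framework of \cite{Vakarova} is wider than mine in two respects. It admits concave utilities over lotteries, and infinite allocation spaces that do not separate into finite menus. I make no claim about those cases.

\section{Set Up}

The set of agents is $J=\{1,\dots,n\}$, with $n\ge2$. The states form a probability space $(S,\mathcal S,\mu)$. A state may be a day's orders, a date, or a point of a plot of land.

\subsubsection*{The space of feasible random allocations}

Bundles carry labels from a countable set $Y$. What a label stands for may depend on the state, so a continuum of characteristics is allowed. For $x\in Y^n$ and a permutation $\sigma$ of $J$, define $\sigma x$ by $(\sigma x)_i=x_{\sigma(i)}$. The \textbf{menu} $X(s)\subset Y^n$ of state $s$ is assumed to be:
\begin{itemize}
\item non-empty and finite, with $\{s:x\in X(s)\}$ measurable for every $x$;
\item \textbf{permutation-invariant}: if $x\in X(s)$, then $\sigma x\in X(s)$ for every $\sigma$.
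\end{itemize}
The size of the menu need not be bounded across states.

A \textbf{random allocation} is a measurable function $p(s,x)\ge0$, defined for $x\in X(s)$, with $\sum_xp(s,x)=1$ for every $s$. Functions that agree for almost every $s$ are identified, and $P$ denotes the set of random allocations. The allocation $\sigma p$ is defined by $(\sigma p)(s,\sigma x)=p(s,x)$. A property holds \textbf{$p$-almost surely} if it holds for almost every $s$ and all $x$ with $p(s,x)>0$. I write
\[
\int f=\int_S\sum_{x\in X(s)}f(s,x)\,d\mu(s),\qquad \|f\|^2=\int f^2 .
\]

\subsubsection*{Preferences}

Agent $i$ obtains utility $u_i(s,y)\in\R$ from bundle $y$ in state $s$. The functions $u_i(\cdot,y)$ are measurable, and
\[
M(s)=\max\{|u_i(s,x_j)|:\ i,j\in J,\ x\in X(s)\}
\]
is integrable. Let $w(s,x)=(u_i(s,x_i))_{i\in J}$. The value to $i$ of the lottery of $j$, and the vector of expected utilities, are
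\[
A_{ij}(p)=\int u_i(s,x_j)\,p,\qquad U(p)=(A_{ii}(p))_{i\in J}=\int w\,p .
\]
Permutations act by
\begin{equation}\label{eq:perm}
A_{ij}(\sigma p)=A_{i\sigma(j)}(p),\qquad \|\sigma p\|=\|p\| .
\end{equation}

\subsection{Examples of menus}

\textit{Example 1}. With a single state, the model is an arbitrary finite, permutation-invariant problem with expected utilities. This includes the settings of \cite{HZ} and \cite{ColeTao}, and course allocation with common timetable constraints.

\textit{Example 2}. A state lists finitely many delivery orders, their characteristics, and each driver's value for each set of orders. The menu consists of the ways to split the orders into feasible routes. The value of a route need not be additive or monotone in the orders.

\textit{Example 3}. Let $Y=\{0,1\}$, let $X(s)$ consist of the $n$ unit vectors, and let $u_i(s,y)=yf_i(s)$. This is cake cutting with densities $f_i$. It is also the problem of allocating a single item of random type $s$.

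\textit{(Counter) Example 4}. An envy-free lottery need not keep realized envy bounded. In Example 3, take two equally likely states, with $f_1=(1,1)$ and $f_2=(\frac12,1)$. The competitive equilibrium from equal incomes gives the item to agent 1 in the first state and to agent 2 in the second. Under independent repetition, the envy of agent 1 is a simple random walk, so it is almost surely unbounded. Now give agent 1 the item with probability $\frac18$ in the second state as well. The allocation still maximizes the sum of utilities, and each agent prefers her own lottery by $\frac18$. By the law of large numbers, realized envy now ends in finite time.

\subsection{Definitions}

A vector $v'\in\R^n$ \textbf{dominates} $v$ if $v'\ge v$ and $v'\ne v$.

\begin{defn}[Pareto efficiency]
An allocation $p$ is \textbf{Pareto efficient} (PE) if there is no $q\in P$ such that $U(q)$ dominates $U(p)$.
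\end{defn}

With infinitely many states, a PE allocation need not maximize a sum of utilities with positive weights. The following proposition, proved in the Appendix, serves as a substitute.

\begin{prop}\label{prop:support}
Let $p$ be PE. There are a vector $\alpha\in\R^n_{++}$ and a set $S_0$ of full measure with the following properties. Call $(s,x)$ \textbf{admissible} if $s\in S_0$ and $p(s,x)>0$.
\begin{enumerate}
\item[(i)] If $(s,x)$ and $(s,x')$ are admissible, then $\alpha\cdot w(s,x)=\alpha\cdot w(s,x')$.
\item[(ii)] Let $(s_t,x^t)$ be a finite or infinite sequence of admissible pairs, and let $\beta_t>0$ satisfy $\sum_t\beta_tM(s_t)<\infty$. There are no lotteries $q_t$ on $X(s_t)$ such that $\sum_t\beta_t\sum_xq_t(x)w(s_t,x)$ dominates $\sum_t\beta_tw(s_t,x^t)$.
\end{enumerate}
\end{prop}

\begin{defn}[Margin]
The \textbf{margin} of $i$ over $j$ is $\delta_{ij}(p)=A_{ii}(p)-A_{ij}(p)$. An allocation is \textbf{envy-free} if all margins are nonnegative.
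\end{defn}

\begin{defn}[Twins]
Distinct agents $i,j$ are \textbf{twins} at $p$ if the transposition $(i\,j)$ satisfies $(i\,j)p=p$.
\end{defn}

Since $(i\,k)=(i\,j)(j\,k)(i\,j)$, the agents split into \textbf{twin classes}, some of which may be singletons. Every permutation that preserves each class leaves $p$ unchanged.

\begin{defn}[Firmly envy-free allocation]\label{def:firm}
An allocation $p$ is \textbf{firmly envy-free} if every ordered pair $(i,j)$ of distinct agents satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\delta_{ij}(p)>0$;
\item[(b)] $u_i(s,x_i)\ge u_i(s,x_j)$, $p$-almost surely;
\item[(c)] $i$ and $j$ are twins at $p$.
\end{enumerate}
\end{defn}

By \eqref{eq:perm}, twins have zero margins, so a firmly envy-free allocation is envy-free.

Each alternative is needed if $p$ is to be PE. In Example 4, envy-freeness requires that both agents sometimes get the item, which excludes (b), and efficiency excludes (c). If two objects are assigned one each to two agents, and only agent 2 cares which she gets, then the pair $(1,2)$ satisfies only (b). If two identical agents want one good, only (c) is possible.

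\section{Existence result}

The set $P$ is a bounded, closed and convex subset of the Hilbert space with norm $\|\cdot\|$. It is therefore weakly compact and weakly sequentially compact. Weak convergence is denoted by $\wto$.

If a measurable $f$ is bounded in absolute value by a multiple of $1+M(s)$, then $p\mapsto\int fp$ is weakly continuous on $P$. Indeed, the restriction of $f$ to the states with $M(s)\le k$ and $|X(s)|\le k$ is square integrable, and the contribution of the other states tends to zero as $k\to\infty$, uniformly in $p$. In particular, all $A_{ij}$ are weakly continuous, and the set $V=U(P)\subset\R^n$ is compact and convex.

For $v\in V$, define the \textbf{canonical allocation} $p_v$ as the unique element of least norm in the closed convex set $\{p\in P:U(p)=v\}$. Uniqueness and \eqref{eq:perm} give
\begin{equation}\label{eq:rigid}
U(\sigma p_v)=v\quad\Longrightarrow\quad\sigma p_v=p_v .
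\end{equation}

The next lemma relies on the finiteness of menus. Its proof is in the Appendix.

\begin{lem}\label{lem:limits}
\begin{enumerate}
\item[(i)] If $p_m\wto p$ and every $p_m$ is PE, then $p$ is PE.
\item[(ii)] If $v_m\to v$ in $V$, then $p_{v_m}\wto p_v$.
\end{enumerate}
\end{lem}

\subsection{Absence of cycles of claims}

A \textbf{cycle} is a set of ordered pairs $\{(i_1,i_2),\dots,(i_{k-1},i_k),(i_k,i_1)\}$, where $k\ge2$ and $i_1,\dots,i_k$ are distinct agents. For $i\neq j$, let
\[
b_{ij}(p)=\min_{\text{cycles }Z\ni(i,j)}\ \max_{(k,l)\in Z}\delta_{kl}(p).
\]
Clearly $b_{ij}(p)\ge\delta_{ij}(p)$.

\begin{defn}
Agent $i$ has a \textbf{claim} on $j$ at $p$ if $\delta_{ij}(p)<b_{ij}(p)$.
\end{defn}

Thus $i$ has a claim on $j$ if every chain of agents leading from $j$ back to $i$ contains a margin larger than hers. An agent who is merely indifferent can have a claim. Even so, claims satisfy the analogue of Varian's lemma.

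\begin{lem}\label{lem:acyclic}
At any allocation, no cycle consists entirely of claims.
\end{lem}

\begin{proof}
Let $(i,j)$ have the largest margin on a cycle $Z$. Then $b_{ij}\le\max_{(k,l)\in Z}\delta_{kl}=\delta_{ij}$, so $i$ has no claim on $j$.
\end{proof}

\subsection{Choice of Pareto weights}

\begin{lem}\label{lem:weights}
For every $R>1$ there are $\lambda\in\R^n_{++}$ and a maximizer $v$ of $\lambda\cdot v$ on $V$ such that, for all $i\ne j$,
\[
\lambda_i\ge R\lambda_j\qquad\text{or}\qquad\delta_{ij}(p_v)=b_{ij}(p_v).
\]
\end{lem}

\begin{proof}
Put $a=\log R$. I work with the logarithms $z\in[-na,0]^n$ of the weights. For such $z$ and $v\in V$, define
\[
c_i=\sum_{j\ne i}\bigl(b_{ij}(p_v)-\delta_{ij}(p_v)\bigr)\,(a+z_j-z_i)^+\ \ge0,
\]
\[
\kappa=\max_k\,(z_k+c_k),\qquad F_i(z,v)=\max\{-na,\ z_i+c_i-\kappa\}.
\]
The map $F$ takes values in $[-na,0]^n$, and it is continuous by Lemma \ref{lem:limits}(ii). The correspondence
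\[
(z,v)\longmapsto\{F(z,v)\}\times\arg\max_{v'\in V}\sum_ie^{z_i}v'_i
\]
has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(z,v)$. At this point $c_i\le\kappa$ for every $i$, with equality whenever $z_i>-na$. An agent $i_0$ who attains the maximum defining $\kappa$ has $z_{i_0}=F_{i_0}(z,v)=0$.

Suppose that $\kappa>0$. Every agent $i$ with $z_i>-na$ then has $c_i>0$, so she has a claim on some $j$ with $z_j>z_i-a$. Starting from $i_0$, this step can be taken $n$ times, because the agent reached after $t\le n-1$ steps has $z_{i_t}\ge-ta>-na$. The resulting chain of claims $i_0,i_1,\dots,i_n$ repeats an agent, which contradicts Lemma \ref{lem:acyclic}.

Hence $\kappa\le0$, and every $c_i$ is zero. For each $i\ne j$, this means that $z_i-z_j\ge a$ or $\delta_{ij}(p_v)=b_{ij}(p_v)$. Take $\lambda_i=e^{z_i}$.
\end{proof}

\subsection{Existence theorem}

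\begin{thm}\label{thm:main}
Let menus be finite and permutation-invariant, and let $M$ be integrable. Then a Pareto efficient, firmly envy-free allocation $p$ exists. Moreover, there is $\alpha\in\R^n_{++}$ such that, whenever $i,j,k,l$ belong to one twin class,
\begin{equation}\label{eq:agree}
\alpha_i\bigl(u_i(s,x_k)-u_i(s,x_l)\bigr)=\alpha_j\bigl(u_j(s,x_k)-u_j(s,x_l)\bigr)\qquad p\text{-almost surely}.
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:weights} with $R=m=2,3,\dots$ to obtain $\lambda^m$ and $v_m$, and write $p_m=p_{v_m}$. Pass to a subsequence along which $v_m\to v$ and the set
\[
H=\{(i,j):\lambda^m_i\ge m\lambda^m_j\}
\]
does not depend on $m$. Let $p=p_v$. By Lemma \ref{lem:limits}(ii), $p_m\wto p$. The rest of the proof has four steps.

\begin{enumerate}
\item \emph{Efficiency.} Each $p_m$ maximizes a sum of utilities with positive weights, so it is PE. By Lemma \ref{lem:limits}(i), $p$ is PE.

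\item \emph{Pairs in $H$ satisfy (b).} Let $(i,j)\in H$. Since $p_m$ maximizes $\lambda^m\cdot U$, swapping the bundles of $i$ and $j$ does not raise $\lambda^m\cdot w$, $p_m$-almost surely. Therefore, $p_m$-almost surely,
\[
u_i(s,x_j)-u_i(s,x_i)\le\frac{\lambda^m_j}{\lambda^m_i}\bigl(u_j(s,x_j)-u_j(s,x_i)\bigr)\le\frac{2M(s)}{m}.
\]
It follows that $\int(u_i(s,x_j)-u_i(s,x_i))^+p_m\to0$. By weak continuity, the same integral against $p$ is zero, which is (b).

\item \emph{The other pairs satisfy (a) or (c).} Let $(i,j)\notin H$. Then $\delta_{ij}(p_m)=b_{ij}(p_m)$ for all $m$, so $\delta_{ij}(p)=b_{ij}(p)$. Suppose that (a) fails. Then $b_{ij}(p)\le0$, so some cycle $Z\ni(i,j)$ has only nonpositive margins.

Let $\sigma$ send each agent on $Z$ to her successor and fix everyone else. By \eqref{eq:perm}, $U(\sigma p)\ge U(p)$. Efficiency forces equality, and \eqref{eq:rigid} gives $\sigma p=p$. Since $\sigma(i)=j$, for every agent $k$,
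\[
A_{ki}(p)=A_{ki}(\sigma p)=A_{kj}(p).
\]
Consequently the transposition $(i\,j)$ leaves every agent's utility unchanged. A second use of \eqref{eq:rigid} gives $(i\,j)p=p$, which is (c).

\item \emph{Twins agree.} Take $\alpha$ and $S_0$ from Proposition \ref{prop:support}. Remove a null set from $S_0$, so that permuting bundles within twin classes preserves admissibility. Equation \eqref{eq:agree} is trivial if $i=j$ or $k=l$. Otherwise, take an admissible $(s,x)$ and permute within the class so that $i$ holds $x_k$ and $j$ holds $x_l$. The result is admissible, and it remains so if $i$ and $j$ then swap. Proposition \ref{prop:support}(i) yields
\[
\alpha_iu_i(s,x_k)+\alpha_ju_j(s,x_l)=\alpha_iu_i(s,x_l)+\alpha_ju_j(s,x_k),
\]
which is \eqref{eq:agree}. \qedhere
\end{enumerate}
\end{proof}

Even with a single state, the theorem strengthens that of Cole and Tao \cite{ColeTao}. I am not aware of the following consequence having been noted, even for unit demand.

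\begin{cor}
Suppose that there is one state and that no agent is indifferent between two distinct bundles. Then there is a PE lottery at which every agent strictly prefers her own marginal distribution to every other agent's marginal distribution that differs from it.
\end{cor}

\begin{proof}
Twins have equal marginals. If (b) holds and (a) fails, then $u_i(s,x_i)=u_i(s,x_j)$ almost surely. Hence $x_i=x_j$ almost surely, and the marginals are again equal.
\end{proof}

\section{Applications}

Throughout this section, $p$ and $\alpha$ come from Theorem \ref{thm:main}. After removing a null set from $S_0$, I may assume that permutations within twin classes preserve admissibility, and that every admissible pair satisfies \eqref{eq:agree} and the inequalities of all pairs of agents that satisfy (b).

\subsection{Allocating a stream of differentiated goods}

In period $t=1,2,\dots$ a platform observes a state $s_t$, as in Example 2, and must choose $x^t\in X(s_t)$ irrevocably. An \textbf{online rule} makes this choice from the history, the current state and its own randomization. Utilities add up across periods. The realized envy of $i$ toward $j$ at date $T$ is
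\[
\Env_{ij}(T)=\sum_{t\le T}\bigl(u_i(s_t,x^t_j)-u_i(s_t,x^t_i)\bigr).
\]
The history up to $T$ is \textbf{efficient in hindsight} if no lottery over $X(s_1)\times\dots\times X(s_T)$ has a vector of expected total utilities that dominates $\sum_{t\le T}w(s_t,x^t)$.

\begin{thm}\label{thm:stream}
Let menus be finite and permutation-invariant, and let $0\le u_i\le1$. Let $(s_t)$ be a stationary ergodic process with marginal distribution $\mu$. There is an online rule, depending on the law of the process, under which the following hold almost surely.
\begin{enumerate}
\item[(i)] The history up to $T$ is efficient in hindsight for every $T$.
\item[(ii)] There is a finite random date $T_0$ such that $\Env_{ij}(T)<0$ for all $T\ge T_0$ and all pairs that satisfy (a).
\item[(iii)] $\Env_{ij}(T)\le0$ for all $T$ and all pairs that satisfy (b).
\item[(iv)] $\Env_{ij}(T)\le2$ for all $T$ and all twins $i,j$.
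\end{enumerate}
In particular, $\sup_T\Env_{ij}(T)<\infty$ almost surely for all $i,j$. If the states are independent, then $\Pr(T_0>T)\le c_1e^{-c_2T}$, with positive constants $c_1,c_2$ that depend on the problem.
\end{thm}

Sampling from $p$ takes care of all pairs except twins. Between twins, the natural correction is to give the best bundle to whoever is behind. An outsider, however, may rank these bundles differently, and the correction may steer her favorites to the same twin every time. The rule below balances the twins while keeping their shares nearly equal in the eyes of everyone else.

\begin{proof}
In period $t$, draw $\xi^t$ from $p(s_t,\cdot)$, using an i.i.d.\ sequence of uniform variables that is independent of the states. An ergodic process and an independent i.i.d.\ sequence are jointly ergodic, so $(s_t,\xi^t)$ is stationary and ergodic. The rule obtains $x^t$ from $\xi^t$ by permuting bundles within twin classes. Almost surely every $(s_t,x^t)$ is then admissible. This gives (iii), and (i) follows from Proposition \ref{prop:support}(ii).

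Let $5\varepsilon$ be the smallest positive margin at $p$. If there is no positive margin, put $\varepsilon=1$.

\medskip\noindent\emph{Step 1: the rule within a class.} Each class $C$ with at least two members is treated separately. Let $o\in C$ have the smallest $\alpha_o$. The \emph{price} of the bundle $\xi^t_k$, for $k\in C$, is $u_o(s_t,\xi^t_k)\in[0,1]$. The \emph{account} $B_i$ of a member is the total price of the bundles she has received. By \eqref{eq:agree}, at every date,
\begin{equation}\label{eq:account}
\Env_{ij}=\frac{\alpha_o}{\alpha_i}(B_j-B_i)\qquad(i,j\in C).
\end{equation}

A \emph{sorting step} lists the recipients by increasing account and the bundles by decreasing price, breaking ties by index, and matches the two lists. Such a step never increases any of the quantities
\begin{equation}\label{eq:excess}
(B_j-B_i-1)^+ .
\end{equation}
Indeed, if $B_j>B_i$, then $j$ receives a weakly cheaper bundle than $i$. If $B_j\le B_i$, the new difference is at most $1$.

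The rule alternates between two phases, starting with a block. The integer $\ell$ is fixed in Step 2.
\begin{itemize}
\item A \emph{block} lasts $\ell$ periods. At its start, create $|C|$ dummy recipients with zero accounts, and draw a new uniformly random bijection between dummies and members. In each period, perform a sorting step on the dummies' accounts and give each member the bundle of her dummy.
\item A \emph{repair} follows each block. It performs sorting steps on the members' own accounts for as long as two of them differ by more than $1$. It may have length zero.
\end{itemize}

When a block starts, the members' accounts are within $1$ of each other. The dummies' accounts stay within $1$ of each other, because the quantities \eqref{eq:excess} start at zero and do not increase. So during a block the members' accounts stay within $2$. By the same monotonicity, this bound persists during the repair. Together with \eqref{eq:account}, it proves (iv).

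\medskip\noindent\emph{Step 2: repairs take few periods.} Let $\rho_t\in[0,1]$ be the highest price minus the lowest price in period $t$. I claim that the sum of $\rho_t$ over any one repair is at most $2n^2$.

When the repair starts, the quantities \eqref{eq:excess} sum to at most $n^2$. In each of its periods, the gap between the last and the first member of the list exceeds $1$ and falls by $\rho_t$. The corresponding quantity either falls by $\rho_t$ or becomes zero for the rest of the repair. Periods of the first kind contribute at most $n^2$ to the sum of the $\rho_t$, and there are at most $n^2$ periods of the second kind. This proves the claim.

Let $N(T)$ be the number of repair periods up to $T$. If $\E\rho_1=0$, then $N(T)=0$ almost surely, and I take $\ell=1$. Otherwise, the ergodic theorem provides an integer $d$ with $\Pr(\rho_1+\dots+\rho_d\le2n^2)\le\varepsilon$, and I take $\ell\ge d/\varepsilon$. At most $T/\ell$ repairs begin by date $T$. Counting the first $d$ periods of each repair separately, and applying the claim to the others, gives
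\begin{equation}\label{eq:repairs}
N(T)\le\varepsilon T+\#\{t:\ d\le t\le T,\ \rho_{t-d+1}+\dots+\rho_t\le2n^2\}.
\end{equation}
By the ergodic theorem, $\limsup_TN(T)/T\le2\varepsilon$ almost surely.

\medskip\noindent\emph{Step 3: realized values are close to expected values.} Fix any agent $i$ and a member $j\in C$. Put
\[
\bar u_t=\frac1{|C|}\sum_{k\in C}u_i(s_t,\xi^t_k).
\]
Twins have the same lottery, so $\E\bar u_t=A_{ij}(p)$. Let $D_\nu$ be the sum of $u_i(s_t,x^t_j)-\bar u_t$ over the $\nu$th block, with $D_\nu=0$ if that block never starts.

Condition on the entire sequence $(s_t,\xi^t)$ and on the bijections of the earlier blocks. This determines the dates of block $\nu$ and the bundles of its dummies, while the dummy of $j$ remains uniformly distributed. Hence the $D_\nu$ are martingale differences, with $|D_\nu|\le\ell$. Splitting the periods into completed blocks, repairs and at most one unfinished block gives
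\begin{equation}\label{eq:dev}
\Bigl|\sum_{t\le T}u_i(s_t,x^t_j)-TA_{ij}(p)\Bigr|\le\Bigl|\sum_{t\le T}\bar u_t-TA_{ij}(p)\Bigr|+\max_{k\le T}\Bigl|\sum_{\nu\le k}D_\nu\Bigr|+N(T)+\ell .
\end{equation}
If $j$ has no twin, then $x^t_j=\xi^t_j$ and the bound holds with the first term alone.

The first term on the right is almost surely $o(T)$ by the ergodic theorem. For every $\eta>0$, Azuma's inequality shows that the second term exceeds $\eta T$ with probability at most $2T\exp(-\eta^2T/(2\ell^2))$. By the Borel--Cantelli lemma, it is also almost surely $o(T)$. So the right side is at most $2\varepsilon T+o(T)$.

\medskip\noindent\emph{Step 4: strict margins survive.} Let $(i,j)$ satisfy (a). Applying Step 3 to the value for $i$ of the bundles of $j$, and then to that of her own bundles, gives
\[
\limsup_T\frac{\Env_{ij}(T)}{T}\le-\delta_{ij}(p)+4\varepsilon\le-\varepsilon
\]
almost surely. This proves (ii). Take $T_0$ to be the smallest date with the stated property.

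Now let the states be independent. Hoeffding's inequality applies to the first term on the right of \eqref{eq:dev}. It also applies to the count in \eqref{eq:repairs}, once the dates are split into their $d$ residue classes modulo $d$. Outside an event whose probability is exponentially small in $T$, the first two terms on the right of \eqref{eq:dev} are therefore at most $0.1\varepsilon T$ each, and $N(T)\le2.1\varepsilon T$. For large $T$ the right side is then at most $2.4\varepsilon T$, so $\Env_{ij}(T)\le-5\varepsilon T+4.8\varepsilon T<0$. Summing the exceptional probabilities over pairs and over later dates gives the bound on $T_0$.
\end{proof}

Envy between twins cannot be removed in general. If two identical agents receive one copy of the same good per period, efficiency forces envy at every odd date. Some assumption on arrivals is also needed: for adversarial sequences, efficiency is incompatible with sublinear envy \cite[Theorem 5.1]{ZP}.

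Equation \eqref{eq:agree} shows, however, that envy between twins requires an exact coincidence of tastes. Say that agents \textbf{disagree} if, for all $i\ne j$ and all $\kappa>0$, the set of states $s$ in which
\[
u_i(s,x_i)-u_i(s,x_j)=\kappa\bigl(u_j(s,x_i)-u_j(s,x_j)\bigr)\ne0\quad\text{for some }x\in X(s)
\]
is null. This holds, for example, if every utility difference of agent $i$ has no atom outside zero, conditionally on the menu and on the utilities of any one other agent.

\begin{cor}\label{cor:disagree}
If the assumptions of Theorem \ref{thm:stream} hold and agents disagree, then almost surely the realized allocation is efficient in hindsight at every date and exactly envy-free at all but finitely many dates.
\end{cor}

\begin{proof}
For twins $i,j$, apply \eqref{eq:agree} with $(k,l)=(i,j)$, and disagreement with $\kappa=\alpha_j/\alpha_i$. This gives $u_i(s,x_i)=u_i(s,x_j)$, $p$-almost surely. Every pair therefore satisfies (a) or (b).
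\end{proof}

\begin{rem}[One good per period]\label{rem:onegood}
In Example 3 with $0\le f_i\le1$ and independent states, (iv) can be improved to envy-freeness up to one good. This extends the guarantee of \cite{ZP} to arbitrary distributions.

Consider a class $C$. If $A_{oo}(p)=0$, its members attach no value to their goods, and the draws can be kept. Otherwise, designate before each period a member with the lowest account, and give her the good whenever the draw assigns it to $C$. By \eqref{eq:agree}, removing the last good a twin received removes the other twins' envy toward her. Let $N_j(T)$ count the periods in which $j$ is designated. The strong law for bounded martingale differences gives, for every $i$,
\[
\sum_{t\le T}u_i(s_t,x^t_j)=|C|\,N_j(T)A_{ij}(p)+o(T).
\]
For $i=o$ the left side is $B_j$, and accounts differ by at most $1$. Hence $N_j(T)=T/|C|+o(T)$, and (ii) follows as in Step 4.
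\end{rem}

\subsection{Deterministic schedules over an infinite horizon}

Suppose that the same finite, permutation-invariant menu $X$ is available in every period $k=0,1,\dots$. For instance, $X$ may list the feasible divisions of one day's airport slots. Constraints within a period are part of $X$, and there are none across periods. A period has length $h$. Agent $i$ has a discount rate $r_i>0$ and a utility $f_i:Y\to\R$ per period, and she values a stream of bundles $(y^k)$ at
\[
\sum_{k\ge0}e^{-r_ikh}f_i(y^k).
\]
The schedules form a compact, permutation-invariant space, so \cite{Vakarova} provides an envy-free and weakly efficient lottery over them. With distinct discount rates and short periods, no lottery is needed and efficiency is full.

\begin{thm}\label{thm:discount}
Suppose that $r_1,\dots,r_n$ are pairwise distinct. There is $h_0>0$ such that, for every $0<h<h_0$, some deterministic schedule is envy-free and is not Pareto dominated by any lottery over schedules.
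\end{thm}

\begin{proof}
Let $r=\min_ir_i$. Apply Theorem \ref{thm:main} with $S=[0,\infty)$, $d\mu=re^{-rs}ds$, $X(s)=X$ and $u_i(s,y)=e^{-(r_i-r)s}f_i(y)$. For twins $i,j$, equation \eqref{eq:agree} gives
\[
\alpha_ie^{-r_is}\bigl(f_i(x_i)-f_i(x_j)\bigr)=\alpha_je^{-r_js}\bigl(f_j(x_i)-f_j(x_j)\bigr).
\]
For a given $x$, this holds for at most one $s$, unless both differences are zero. Remove these finitely many dates from $S_0$. Twins then satisfy (b), so every pair satisfies (a) or (b).

I construct the schedule at random. Draw $\tau$ uniformly from $[0,h)$ and put $s_k=\tau+kh$. Given $\tau$, draw the $x^k$ independently from $p(s_k,\cdot)$. Almost surely, all $(s_k,x^k)$ are admissible. Observe that
\[
e^{-rs_k}u_i(s_k,y)=e^{-r_i\tau}\,e^{-r_ikh}f_i(y),
\]
and the factor $e^{-r_i\tau}$ only rescales the utility of agent $i$. By Proposition \ref{prop:support}(ii) with $\beta_k=e^{-rs_k}$, the schedule is almost surely undominated. Pairs that satisfy (b) have no envy in any period.

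For a pair that satisfies (a), define
\[
Q=h\sum_ke^{-r_is_k}\bigl(f_i(x^k_i)-f_i(x^k_j)\bigr),\qquad\psi(s)=e^{-r_is}\sum_xp(s,x)\bigl(f_i(x_i)-f_i(x_j)\bigr).
\]
Given $\tau$, the variable $Q$ has mean $h\sum_k\psi(\tau+kh)$ and variance $O(h)$, uniformly in $\tau$. As $h\to0$, this conditional mean converges in $L^1$ to $\int_0^\infty\psi\,ds$. For continuous functions of compact support, this is the convergence of Riemann sums. It extends to every integrable $\psi$ by approximation, since $\E|h\sum_k\psi(\tau+kh)|\le\int_0^\infty|\psi|\,ds$.

Thus $Q$ converges in probability to $\int_0^\infty\psi\,ds=\delta_{ij}(p)/r>0$. For all small $h$, with positive probability $Q>0$ for all such pairs at once. Some realization therefore has all the required properties.
\end{proof}

The assumption on discount rates cannot simply be dropped. Let there be one good per period, desired by all three agents, with $r_1=r_2>r_3$. In an undominated envy-free schedule, every agent receives the good at some date. If agent 3 received it before a date held by agent 1 or 2, those two could trade probabilities of the two dates to their mutual benefit. Hence agents 1 and 2 share a finite initial segment of the periods. Their shares must have equal value, so $e^{-r_1h}$ is a root of a polynomial with coefficients $\pm1$. This fails for all but countably many $h$.

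\subsection{Strict envy-freeness in the cake cutting problem}

Finally, read $S$ as a plot of land. The menu at a point may combine several rights, such as building, water and access, and these may be complements.

\begin{cor}\label{cor:cake}
If $\mu$ is atomless, there is a measurable deterministic allocation $s\mapsto x(s)\in X(s)$ that has the same values $A_{ij}$ as $p$ and satisfies $p(s,x(s))>0$. It is PE and envy-free. If agents disagree, then for all $i\neq j$ either $i$ strictly prefers her own share to that of $j$, or $u_i(s,x_i(s))=u_i(s,x_j(s))$ for almost every $s$.
\end{cor}

\begin{proof}
Dvoretzky, Wald and Wolfowitz \cite{DWW} prove that, given finitely many finite atomless measures, a finite measurable partition of unity can be replaced by the indicators of a partition without changing any of the integrals. Split $S$ into the countably many sets on which the support of $p(s,\cdot)$ is constant. On each set, apply their theorem to the functions $p(\cdot,x)$, for $x$ in the support, and to the positive and negative parts of the measures $u_i(s,x_j)\,d\mu$. All $A_{ij}$ are preserved, and with them efficiency and the margins.

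Under disagreement, every pair satisfies (a) or (b), as in Corollary \ref{cor:disagree}. If (b) holds and the margin is zero, the inequality in (b) is an equality almost surely.
\end{proof}

For an ordinary atomless cake, suppose that the densities $f_i$ are nonzero almost everywhere and that no two are positively proportional on a set of positive measure. Corollary \ref{cor:cake} then gives an efficient partition in which every agent strictly prefers her own piece to every other. The densities may change sign.

\section{Conclusion}

With finite, permutation-invariant menus and integrable expected utilities, an efficient lottery can always be chosen so that each no-envy constraint is strict, holds in every realization, or concerns twins. When such problems arrive as a stationary ergodic stream with a known law, and utilities are bounded and add up across periods, the planner therefore need not trade efficiency against long-run fairness of outcomes. Every history can be efficient while envy ends in finite time, except for a bounded amount between twins.

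Two questions are left open. One is how fast $T_0$ must grow with the number of agents under natural assumptions on the distribution. The other is what remains true when today's allocation changes tomorrow's menu, as it does when aircraft stay overnight at different airports.

\section{Appendix}

A \textbf{flow} is a measurable function $\phi(s,x,x')\ge0$, defined for $x,x'\in X(s)$, with $\sum_{x,x'}\phi(s,x,x')\le1$. It moves probability from $x$ to $x'$ in state $s$. For functions of $(s,x,x')$, the symbol $\int$ denotes summation over $x,x'$ followed by integration over $s$.

The arguments at the start of Section 4 apply to flows. They form a weakly sequentially compact subset of a Hilbert space, and $\phi\mapsto\int f\phi$ is weakly continuous whenever $|f|$ is bounded by a multiple of $1+M(s)$. Put
\[
g(s,x,x')=w(s,x')-w(s,x),\qquad\partial\phi(s,x)=\sum_{x'}\bigl(\phi(s,x',x)-\phi(s,x,x')\bigr).
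\]
If $p\in P$ and $\sum_{x'}\phi(s,x,x')\le p(s,x)$ for all $(s,x)$, then
\begin{equation}\label{eq:flow}
p+\partial\phi\in P\qquad\text{and}\qquad U(p+\partial\phi)=U(p)+\int g\phi .
\end{equation}

Both parts of Lemma \ref{lem:limits} rest on one fact: half the effect of a limit flow on utilities can be reproduced exactly by a part of any nearby flow.

\begin{lem}\label{lem:persist}
Let $\phi_m\wto\phi$ be flows, and let $G=\{\phi>0\}$. For all large $m$ there is a measurable function $\theta_m$ with values in $[0,1]$ such that $\theta_m\ge\frac14$ on $G$ and
\[
\int g\,\theta_m\phi_m=\frac12\int g\phi .
\]
\end{lem}

\begin{proof}
Let $L=\{\int hg\phi:\ h\text{ bounded and measurable}\}$, a linear subspace of $\R^n$. If $z\perp L$, then taking $h=\operatorname{sign}(z\cdot g)$ shows that $z\cdot g=0$ almost everywhere on $G$. Applying this to a basis of $L^\perp$ gives $g\in L$ almost everywhere on $G$.

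Choose bounded functions $h_1,\dots,h_r$ that vanish outside $G$ and for which the vectors $e_k=\int h_kg\phi$ form a basis of $L$. The list is empty if $L=\{0\}$. The vectors $e^m_k=\int h_kg\phi_m$ lie in $L$ and converge to $e_k$, so they form a basis of $L$ for large $m$. The vector
\[
\frac12\int g\phi-\frac12\int\mathbf 1_G\,g\phi_m
\]
lies in $L$ and tends to zero. It therefore equals $\sum_ka^m_ke^m_k$, with coefficients $a^m_k\to0$. For large $m$, the function $\theta_m=\frac12\mathbf 1_G+\sum_ka^m_kh_k$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limits}]
(i) Suppose that $U(q)$ dominates $U(p)$. Define flows
\[
\phi_m(s,x,x')=p_m(s,x)q(s,x'),\qquad\phi(s,x,x')=p(s,x)q(s,x').
\]
If $h(s,x,x')$ is square integrable, then so is $\sum_{x'}h(s,x,x')q(s,x')$, by Jensen's inequality. Hence $\phi_m\wto\phi$. Also $\int g\phi=U(q)-U(p)$. By Lemma \ref{lem:persist} and \eqref{eq:flow}, for large $m$ the allocation $p_m+\partial(\theta_m\phi_m)$ has utility vector
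\[
U(p_m)+\tfrac12\bigl(U(q)-U(p)\bigr).
\]
This dominates $U(p_m)$, a contradiction.

(ii) Write $p=p_v$. Let $q_m$ be the point nearest to $p$ in $\{q\in P:U(q)=v_m\}$, and let $d_m=q_m-p$. I first show that $\|d_m\|\to0$. Define
\[
\phi_m(s,x,x')=\frac{d_m^-(s,x)\,d_m^+(s,x')}{\sum_{x''}d_m^+(s,x'')},
\]
with $0/0=0$. This is a flow with $\partial\phi_m=d_m$ and $\sum_{x'}\phi_m=d_m^-\le p$. Moreover, $\int g\phi_m=v_m-v\to0$ and $\int|d_m|=2\int\phi_m$.

Suppose that $\int\phi_m$ does not tend to zero. Along a subsequence, $\phi_m\wto\phi$ with $\int\phi>0$ and $\int g\phi=0$. For large $m$, Lemma \ref{lem:persist} gives
\[
\int g\,\theta_m\phi_m=0\qquad\text{and}\qquad\int\theta_m\phi_m\ge\frac14\int\mathbf 1_G\,\phi_m>0 .
\]
By \eqref{eq:flow}, the allocation $q'_m=p+\partial((1-\theta_m)\phi_m)$ has utility vector $v_m$. Under $\phi_m$, no pair $(s,x)$ both sends and receives probability. Therefore $|q'_m-p|\le|d_m|$ pointwise, and
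\[
\int|q'_m-p|=2\int(1-\theta_m)\phi_m<\int|d_m| .
\]
So $\|q'_m-p\|<\|d_m\|$, contrary to the choice of $q_m$. It follows that $\|d_m\|^2\le\int|d_m|\to0$.

Now let $p'$ be the weak limit of any subsequence of $p_{v_m}$. Then $U(p')=v$, and along that subsequence
\[
\|p'\|\le\liminf\|p_{v_m}\|\le\lim\|q_m\|=\|p_v\| .
\]
The element of least norm is unique, so $p'=p_v$. By weak sequential compactness, the whole sequence converges weakly to $p_v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:support}]
(i) Consider the measurable functions $d(s,x)$ such that $\sum_xd(s,x)=0$ for all $s$ and $|d|$ is bounded by a multiple of $p$. The vectors $\int wd$ form a linear subspace $L$ of $\R^n$. Since $p+\eta d\in P$ for small $\eta>0$, efficiency implies $L\cap\R^n_+=\{0\}$. By Stiemke's theorem, a subspace with this property is orthogonal to some $\alpha\in\R^n_{++}$.

Fix $x\ne x'$. In states where both are feasible, let
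\[
d(s,x')=-d(s,x)=p(s,x)\,p(s,x')\operatorname{sign}\bigl(\alpha\cdot g(s,x,x')\bigr),
\]
and let $d$ be zero elsewhere. Then $\alpha\cdot\int wd=0$ says that $p(s,x)p(s,x')|\alpha\cdot g(s,x,x')|=0$ for almost every such $s$. There are countably many pairs $(x,x')$, so (i) holds outside a null set.

(ii) Let $K=\{a(v-U(p)):a\ge0,\ v\in V\}$ and $O=\R^n_+\setminus\{0\}$. Both sets are convex and closed under multiplication by positive numbers. They are disjoint because $p$ is PE.

Put $W_0=\R^n$. As long as the subspace $W_k$ meets $O$, the separating hyperplane theorem gives a nonzero $\lambda^{k+1}\in W_k$ that is nonpositive on $K\cap W_k$ and nonnegative on $O\cap W_k$. Let $W_{k+1}=\{z\in W_k:\lambda^{k+1}\cdot z=0\}$. The dimension falls at each step, so the process stops at some $W_r$ disjoint from $O$. Write $\Lambda z=(\lambda^1\cdot z,\dots,\lambda^r\cdot z)$. In the lexicographic order,
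\[
\Lambda z\le_{\mathrm{lex}}0\ \text{ for }z\in K,\qquad\Lambda z>_{\mathrm{lex}}0\ \text{ for }z\in O .
\]

I use the following fact, which is checked one coordinate at a time. An absolutely convergent sum or integral of lexicographically nonnegative vectors is lexicographically nonnegative, and it is zero only if almost all of its terms are zero.

Let $x^*(s)$ be the first lexicographic maximizer of $\Lambda w(s,\cdot)$ on $X(s)$, in a fixed enumeration of $Y^n$. This choice is measurable. The integrand of
\[
\int\Lambda\bigl(w(s,x^*(s))-w(s,x)\bigr)\,p
\]
is lexicographically nonnegative. The integral lies in $\Lambda K$, so it is lexicographically nonpositive. Hence the integrand vanishes almost everywhere. Outside a null set of states, every $x$ with $p(s,x)>0$ is therefore a lexicographic maximizer of $\Lambda w(s,\cdot)$. Let $S_0$ exclude this null set and the one from part (i).

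Given admissible pairs $(s_t,x^t)$ and lotteries $q_t$, put
\[
z=\sum_t\beta_t\sum_xq_t(x)\bigl(w(s_t,x)-w(s_t,x^t)\bigr).
\]
The series converges absolutely, and the image under $\Lambda$ of each term is lexicographically nonpositive. Thus $\Lambda z\le_{\mathrm{lex}}0$, so $z\notin O$, as required.
\end{proof}

\end{document}
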